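# THE CRITICAL SEARCH RADIUS FOR POISSON REGRESSION WITH NOISY HIGH DIMENSIONAL FEATURES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang and Ma (2022) estimate a sparse Poisson regression with noisy features by minimizing a corrected loss over a bounded region. We ask how large this region can be. Let $\Omega$ be the error covariance, let $R_1$ be the $l_1$ radius, and let $L=\log\{n/(R_1^2\log p)\}$. The loss fails to be restricted convex in any fixed neighborhood of the truth. Nevertheless, for any sub-Gaussian feature distribution, every stationary point with $\beta^T\Omega\beta\le(2-\epsilon)L$ attains the error-free rate $\sqrt{k\log p/n}$. The constant 2 is sharp as soon as one feature is bounded. More generally, we find one critical radius at which spurious local minimizers appear, and a second at which the global minimizer becomes spurious. Both are determined by an extreme quantile of the observed features. A simple count of observations distinguishes accurate from spurious stationary points at every radius. Composite gradient descent started at zero reaches an accurate point without any constraint.

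*Key words and phrases:* Corrected score, measurement error, non-convex optimization, phase transition, Poisson regression, root selection.

## 1. Introduction

Counts are often regressed on many imprecisely measured features. Suppose that $E(Y\mid X)=\exp(\beta_0^TX)$ and that we observe $W=X+U$, with $U\sim N(0,\Omega)$. The corrected loss

$$\mathcal L(\beta)=n^{-1}\sum_{i=1}^n\{\exp(\beta^TW_i-\beta^T\Omega\beta/2)-Y_i\beta^TW_i\}$$

is unbiased for the convex Poisson loss. In any given sample, however, its exponential part vanishes at infinity, leaving a linear function. Jiang and Ma (2022) therefore add an $l_2$ constraint to the $l_1$ constraint used in linear models. They advise a generous radius, and in their simulations it grows as a power of $n/\log p$.

The radius must exceed the unknown norm of $\beta_0$, so one would like to take it as large as possible. We determine how large that is. There are three difficulties.

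(I) Restricted convexity is not available. A small perturbation of $\beta_0$ toward one observation makes the Hessian extremely negative in a sparse direction.

(II) The relevant radii diverge. At such radii the loss is dominated by a vanishing fraction of the sample and need not be close to its expectation.

(III) Spurious minimizers first appear in directions selected by the data, and the distribution of $X$ is unspecified.

For (I), we compare each point with $\beta_0$ only. The large terms in this comparison have a favorable sign and can be discarded. For (II), we show that the loss increases along a ray as long as enough observations satisfy $\beta^TW_i\ge\beta^T\Omega\beta$. For (III), we show that a bounded perturbation of $\beta$ can neutralize roughly the $R_1^2\log p$ most extreme observations. This locates the radius at which that count runs out.

Section 2 reviews the literature, and Section 3 defines the estimator. Section 4 gives the statistical results, and Section 5 treats the algorithm. Section 6 concludes. All proofs are in the Supplementary Material that follows.

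## 2. Related Works

The corrected score is due to Stefanski (1989) and Nakamura (1990). In fixed dimension, Huang (2014) documents its multiple roots in the loglinear model, attributes them to its behavior at extreme parameter values, and proposes trend constraints. Our results locate the onset of this pathology in high dimensions.

For linear models, Loh and Wainwright (2012, 2015) control minimizers and stationary points through restricted convexity, and Agarwal, Negahban and Wainwright (2012) provide the algorithmic framework. Following this route for counts, Jiang and Ma (2022) obtain the rate $\sqrt k(\log p/n)^{1/4}$ for $k$-sparse coefficients. Jiang et al. (2023) develop variable selection and testing under minimal signal conditions. Their consistency theorems also require a penalty of order at least $(\log p/n)^{1/4}$. We obtain the rate $\sqrt{k\log p/n}$ for the same loss, allowing $k\log p=o(n)$.

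Mei, Bai and Montanari (2018) study landscapes through uniform convergence of derivatives, which fails here. Montanari and Saeed (2026) study them in the proportional regime. For error-free Poisson regression, Lerasle and Roche (2026) treat the heavy tailed derivatives of a loss that is convex.

We borrow several ideas. One-sided truncation is familiar from the small-ball method (Mendelson (2015)). Local loss of convexity in limited samples also occurs in phase retrieval (Liu, Wang and Wu (2023)). The domination of exponential sums by their extreme terms is the mechanism of the random energy model (Derrida (1981)), which Lucibello and Mézard (2024) apply to a related associative memory energy. The quantile level "dimension over sample size" appears in random convex hulls (Hayakawa, Lyons and Oberhauser (2023)) and in the negative perceptron (Montanari, Zhong and Zhou (2024)). To our knowledge, the critical radii and the root selection rule below are new.

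## 3. Model and Estimator

Let $(X_i,U_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,U,Y)$. Given $X\in\mathbb R^p$, the response $Y$ is Poisson with mean $\mu=\exp(\beta_0^TX)$. The error $U\sim N(0,\Omega)$ is independent of $(X,Y)$, and $\Omega$ is known. We observe $(W_i,Y_i)$, where $W_i=X_i+U_i$.

Write $\mathbb P_n$ for the sample average and $\|\beta\|_\Omega=(\beta^T\Omega\beta)^{1/2}$. Put

$$F_n(\beta)=\mathbb P_n\exp(\beta^TW-\|\beta\|_\Omega^2/2),\qquad m_n=\mathbb P_n(YW),\qquad m=E(YW),$$

so that $\mathcal L(\beta)=F_n(\beta)-m_n^T\beta$. The estimator minimizes

$$Q(\beta)=\mathcal L(\beta)+\lambda\|\beta\|_1\quad\text{over}\quad\mathcal C=\{\beta:\|\beta\|_1\le R_1,\ \|\beta\|_\Omega\le B\},\tag{3.1}$$

where $B=\infty$ is allowed. When $\Omega=\sigma^2I$, this is problem (3.2) of Jiang and Ma (2022), with $R_1=B_0\sqrt K$ and $B=\sigma B_0$.

A point $\beta\in\mathcal C$ is *stationary* if

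$$\nabla\mathcal L(\beta)^T(b-\beta)+\lambda\|b\|_1-\lambda\|\beta\|_1\ge0\quad\text{for all }b\in\mathcal C.\tag{3.2}$$

Every local minimizer is stationary, including those on the boundary.

## 4. Statistical Properties

### 4.1. Definitions and regularity conditions

Define

$$\omega=\sqrt{\frac{\log p}{n}},\qquad d=R_1^2\log p,\qquad N=\frac nd,\qquad L=\log N,\qquad u=\sqrt{2L}.$$

Here $d$ is the effective dimension of the search, and $u$ is the scale of the critical radii.

Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. We fix $M>1$. Positive constants $c,C$ depend only on $M$ and on any other fixed quantities in the statement at hand. The constant $A$ below is sufficiently large and depends only on $M$.

**(C1)** $EX=0$, and $\|v^TX\|_{\psi_2}\le M\|v\|_2$ for all $v$. The eigenvalues of $\operatorname{cov}(X)$ and $\Omega$ lie in $[1/M,M]$.

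**(C2)** $\|\beta_0\|_0\le k$ with $k\ge1$, $\|\beta_0\|_2\le M$, $(\log p)^3\le n\le p$, $\lambda\ge A\omega$, and $k\lambda^2\to0$.

**(C3)** $R_1\ge\max(1,2\|\beta_0\|_1)$, $B\ge\|\beta_0\|_\Omega$, and $N\to\infty$.

**(C4)** $R_1/L\to\infty$, $R_1^2\le p^{1-1/M}$, $\lambda R_1\to0$, and $\|\beta_0\|_2\ge1/M$.

Condition (C4) is not needed for Theorems 1 and 3. When $\lambda=A\omega$, the requirement $\lambda R_1\to0$ follows from (C3).

**Definition 1.** A vector $\beta$ is *accurate* if $\|\beta-\beta_0\|_2\le C_*\sqrt k\lambda$ and $\|\beta-\beta_0\|_1\le C_*k\lambda$, where $C_*$ is a sufficiently large constant depending only on $M$.

**Definition 2.** For $\epsilon\in(0,1)$, a vector $\beta$ is *$\epsilon$-supported* if $\|\beta\|_\Omega\le1$ or

$$\#\{i:\beta^TW_i\ge\beta^T\Omega\beta\}\ge d^{1-\epsilon}n^{\epsilon}.$$

The second property can be checked from the data.

Let $\mathcal V=\{v:\|v\|_\Omega=1,\ \|v\|_1\le R_1\}$. Put $S_v(t)=\Pr(v^TW\ge t)$, and let $\widehat S_v(t)$ be its empirical version. Let $\bar\Phi$ be the standard normal survival function.

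Under (C1), $E(v^TX)_+=E|v^TX|/2\ge c\|v\|_2$. The Paley–Zygmund inequality therefore gives a constant $c_1\in(0,1]$ such that

$$\Pr(v^TX\ge c_1\|v\|_\Omega)\ge c_1\quad\text{for all }v.\tag{4.1}$$

Consequently, for each fixed $x>0$,

$$\inf_{v\in\mathcal V}S_v(xu)\ge c_1\bar\Phi(xu)=N^{-x^2+o(1)}.\tag{4.2}$$

### 4.2. Statistical consistency

We first show why an argument through convexity cannot work.

**Proposition 1.** *Assume (C1)–(C4), and fix $\delta\in(0,1]$. With high probability, there are a vector $\beta$ with $\|\beta-\beta_0\|_2\le\delta$ and $\|\beta\|_1\le R_1$, and a unit vector $a$ with at most two nonzero entries, such that*

$$a^T\nabla^2\mathcal L(\beta)a\le-\exp(c\delta\sqrt d).$$

In this regime, the lower restricted eigenvalue condition thus cannot hold throughout the feasible set, as is supposed in Theorem 2 of Jiang and Ma (2022).

To replace it, write $\Delta=\beta-\beta_0$ and define

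$$D_1(\beta)=\mathcal L(\beta_0)-\mathcal L(\beta)+\Delta^T\nabla\mathcal L(\beta),\qquad D_2(\beta)=\mathcal L(\beta)-\mathcal L(\beta_0)-\Delta^T\nabla\mathcal L(\beta_0).$$

**Lemma 1.** *Assume (C1) and (C2), and fix $r_0>0$. With high probability, for all $\|\beta\|_\Omega\le r_0$,*

$$\min\{D_1(\beta),D_2(\beta)\}\ge c_0\|\Delta\|_2^2-C_{r_0}\,\omega(\|\Delta\|_1+\omega),$$

*where $c_0>0$ does not depend on $r_0$.*

For diverging radii, we need to control small tail probabilities in relative error.

**Lemma 2.** *Under (C1)–(C3), with high probability,*

$$|\widehat S_v(t)-S_v(t)|\le L^{-2}S_v(t)+L^{12}/N\quad\text{for all }v\in\mathcal V,\ t\in\mathbb R.$$

The radial derivative of $F_n$ at $rv$ is $\mathbb P_n\{(v^TW-r)\exp(rv^TW-r^2/2)\}$. It cannot be positive unless some observation has $v^TW_i>r$. The next lemma is an approximate converse.

**Lemma 3.** *Assume (C1)–(C3), and fix $\epsilon\in(0,1)$. With high probability, for all $v\in\mathcal V$ and $r\ge1$ with $\widehat S_v(r)\ge N^{-1+\epsilon}$,*

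$$v^T\nabla F_n(rv)\ge(c_1^2/4)e^{c_1r}-1.$$

**Theorem 1.** *Assume (C1)–(C3). Fix $\epsilon\in(0,1)$ and $0<x<\sqrt{1-\epsilon}$. With high probability:*

*(a) Every $\beta\in\mathcal C$ with $\|\beta\|_\Omega\le xu$ is $\epsilon$-supported.*

*(b) A stationary point of (3.1) is accurate if and only if it is $\epsilon$-supported.*

*In particular, if $B\le xu$ for some fixed $x<1$, then with high probability all stationary points are accurate.*

This safe radius depends only on known quantities. Part (b) holds for every $B$, so it is a rule for selecting among multiple roots. The proof uses (3.2) only at $b=0$ and $b=\beta_0$. Hence the theorem also holds on any convex subset of $\mathcal C$ containing these two points, which covers Euclidean constraints with a general $\Omega$.

### 4.3. The critical radii

The exact thresholds depend on the direction in which $W$ has the lightest tail.

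**Definition 3.** A sequence of sets $\mathcal U\subset\mathcal V$ has *index* $\gamma$ if the following hold.

1. For each $x<\gamma$, there is an $\epsilon>0$ such that eventually $\inf_{v\in\mathcal U}S_v(xu)\ge N^{-1+\epsilon}$.
2. For each $x>\gamma$, there is an $\epsilon>0$ such that eventually some $v\in\mathcal U$ with $\|v\|_1\le R_1/L$ has $S_v(xu)\le N^{-1-\epsilon}$.

In words, the smallest upper $d/n$ quantile of $v^TW$ over $\mathcal U$ is asymptotic to $\gamma u$, and it is stable under small changes of the level and of $R_1$. Let $\mathcal V_+=\{v\in\mathcal V:m^Tv\ge0\}$.

**(C5)** $\mathcal V$ has index $\gamma$, and $\mathcal V_+$ has index $\gamma_+$.

By (4.2), $1\le\gamma\le\gamma_+$. To construct distant points with a small loss, we use the perturbations

$$\mathcal H=\{h:\|h\|_2\le1,\ \|h\|_1\le R_1/4,\ m^Th=0\}.$$

**Lemma 4.** *Assume (C1)–(C4). Fix $x>1$, $y>0$ and $\epsilon\in(0,1)$. Let $v\in\mathcal V$ be nonrandom, with $\|v\|_1\le R_1/L$ and $S_v(yu)\le N^{-1-\epsilon}$. With high probability, there is an $h\in\mathcal H$ such that $\beta^*=\beta_0+xuv+h$ satisfies*

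$$\|\beta^*\|_1\le R_1,\qquad\|\beta^*\|_\Omega=xu+O(1),\qquad F_n(\beta^*)\le N^{2xy-x^2-1+o(1)}.$$

Lemma 2 supplies a matching lower bound. For $x>1$, the least value of $F_n$ near radius $xu$ is therefore $N^{2\gamma x-x^2-1+o(1)}$. Spurious local minimizers appear once this exponent starts to decrease. The global minimizer becomes spurious once the corresponding exponent for $\mathcal V_+$ is negative.

**Theorem 2.** *Assume (C1)–(C5), and put $\gamma^*=\gamma_++\sqrt{\gamma_+^2-1}$. For fixed $x>0$, each of the following holds with high probability.*

*(a) If $x<\gamma$ and $B\le xu$, every stationary point of (3.1) is accurate.*

*(b) If $x>\gamma$ and $B\ge xu$, problem (3.1) has a local minimizer with $\|\beta\|_\Omega\ge u/2$.*

*(c) If $x<\gamma^*$ and $B\le xu$, every global minimizer is accurate.*

*(d) If $x>\gamma^*$ and $B\ge xu$, every global minimizer has $\|\beta\|_\Omega\ge u/2$, so its error diverges.*

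**Corollary 1.** *Assume (C1)–(C4).*

*(a) If $|X_j|\le M$ for at least one $j$, both transitions occur at $B^2=\{2+o(1)\}L$.*

*(b) If $X\sim N(0,\kappa\Omega)$ for a fixed $\kappa>0$, the transitions occur at*

$$B^2=\{2+o(1)\}(1+\kappa)L\qquad\text{and}\qquad B^2=\{2+o(1)\}(\sqrt{1+\kappa}+\sqrt\kappa)^2L.$$

With normal features, there is thus a range of radii in which the estimator is accurate although spurious local minimizers exist. One bounded feature closes this range, even if its coefficient is zero.

**Remark 1.** The proof of Theorem 2(d) also shows that the global minimizer over any larger feasible set is inconsistent. Suppose that both radii grow as powers of $n/\log p$, as in Section 6.1 of Jiang and Ma (2022), and that $\lambda\asymp(\log p/n)^{1/4}$, as in their theory. The feasible set then contains (3.1) with $R_1=(\log n)^2$ and $B=\log n$. Under (C1) and (C2), with one bounded feature and $\|\beta_0\|_2\ge1/M$, the exact minimizer is therefore inconsistent. The next section shows why a descent algorithm can still succeed.

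## 5. Algorithmic Convergence

Let $\mathcal K$ be any closed convex set containing $0$ and $\beta_0$. Starting from $\beta^0=0$, define

$$\beta^{t+1}=\operatorname*{argmin}_{b\in\mathcal K}\Big\{\nabla\mathcal L(\beta^t)^T(b-\beta^t)+\frac\eta2\|b-\beta^t\|_2^2+\lambda\|b\|_1\Big\}.\tag{5.1}$$

For $\mathcal K=\mathbb R^p$, this is a gradient step followed by soft thresholding.

**Theorem 3.** *Assume (C1) and (C2), and let $\eta\ge C_1p$ for a sufficiently large constant $C_1$. With high probability, for all $t\ge0$,*

$$\|\beta^t-\beta_0\|_2^2\le C(1-c_0/\eta)^t+Ck\lambda^2.$$

With $\eta=C_1p$ and $\lambda=A\omega$, the error is $O(\sqrt{k\log p/n})$ after $O(p\log n)$ iterations. Neither constraint is needed. Descent keeps the iterates away from the spikes of Proposition 1, and short steps prevent them from reaching the distant minimizers of Theorem 2.

## 6. Conclusion

The search radius for the corrected Poisson loss can be of order $\sqrt{\log(n/d)}$, and we have found the exact constants at which local and global minimization fail. Below the first threshold, every stationary point attains the error-free rate despite the lack of restricted convexity. Above it, spurious points can be recognized by counting observations.

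The proofs use only $E(Y\mid X)=\mu$ and $EY^8\le C$, so they also cover overdispersed counts. Our thresholds are first order and asymptotic. We have assumed centered features, no intercept and a bounded signal, and we have not shown that the accurate stationary point is unique.

## Supplementary Material

Throughout, $n$ is sufficiently large. Conditions (C1) and (C2) imply $\|m\|_2\le C$.

### S.1. A multiplier bound

Put $\rho=\exp(\beta_0^TW-\|\beta_0\|_\Omega^2/2)$ and $\bar W=(W^T,1)^T$.

**Lemma S.1.** *Assume (C1) and (C2). Let $V\in\{Y,\rho\}$, and let $g$ be a fixed 1-Lipschitz function with $g(0)=0$. With high probability,*

$$|(\mathbb P_n-E)\{Vg(\theta^T\bar W)\}|\le C\omega(\|\theta\|_1+\omega)\quad\text{for all }\|\theta\|_1\le p.$$

*Proof.* With high probability, $\max_{i,j}|W_{ij}|\le C\sqrt{\log p}$. Bernstein's inequality for the truncated variables and $(\log p)^3\le n$ then give $\max_j\mathbb P_n\bar W_j^4\le C$. Since $EV^8\le C$, we also have $\mathbb P_nV^4\le C$ with high probability. Hence $\max_j\mathbb P_n(V^2\bar W_j^2)\le C$.

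Condition on such a sample. For independent random signs $\varepsilon_i$, let

$$Z_t=\sup_{\|\theta\|_1\le t}\Big|n^{-1}\sum_i\varepsilon_iV_ig(\theta^T\bar W_i)\Big|.$$

The contraction principle (Ledoux and Talagrand (1991, Theorem 4.12)) gives, for $a>0$,

$$E_\varepsilon e^{aZ_t/2}\le E_\varepsilon\exp\Big(at\Big\|n^{-1}\sum_i\varepsilon_iV_i\bar W_i\Big\|_\infty\Big)\le2(p+1)e^{Ca^2t^2/n}.$$

Thus $Z_t\le Ct\omega$ with conditional probability at least $1-1/p$. Take a union bound over the $O(\log p)$ values $t=2^j\omega\le2p$, $j\ge0$. With high probability, the symmetrized process of the functions $Vg(\theta^T\bar W)/(\|\theta\|_1+\omega)$ is then at most $C\omega$.

These functions have bounded variance, and $n\omega^2\to\infty$. By symmetrization for probabilities (van der Vaart and Wellner (1996, Lemma 2.3.7)), the probability that the centered process exceeds $4C\omega$ is at most four times the probability that the symmetrized process exceeds $C\omega$. ∎

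The gradient $\nabla\mathcal L(\beta_0)=\mathbb P_n\{\rho(W-\Omega\beta_0)-YW\}$ has mean zero. Taking $g$ to be the identity therefore yields, with high probability,

$$\|\nabla\mathcal L(\beta_0)\|_\infty+\|m_n-m\|_\infty+|(\mathbb P_n-E)\rho|\le C\omega.\tag{S.1}$$

### S.2. Proof of Lemma 1 and choice of constants

Let $q=\|\Delta\|_\Omega^2$ and $s=\Delta^T(W-\Omega\beta_0)-q/2$. Then $\exp(\beta^TW-\|\beta\|_\Omega^2/2)=\rho e^s$. Direct calculation gives $D_j=\mathbb P_n\{\rho\psi_j(s)\}$, where

$$\psi_1(s)=a_1(s)-qe^s/2,\qquad a_1(s)=1-e^s+se^s,$$
$$\psi_2(s)=a_2(s)-q/2,\qquad a_2(s)=e^s-1-s.$$

Both functions $a_j$ satisfy $a_j(s)\ge s_+^2/2$. Because $EF_n(\beta)=E\exp(\beta^TX)$,

$$E\{\rho\psi_j(s)\}=E\{\mu\,a_j(\Delta^TX)\}\ge\tfrac12E\{\mu(\Delta^TX)_+^2\}\ge2c_0\|\Delta\|_2^2.$$

The last step uses (4.1) and $\Pr(\mu<c)\le c_1/2$ for small $c$. In particular, $c_0$ does not depend on $r_0$.

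Let $H\ge1$ be a constant exceeding all possible values of $q/2$. For $s\ge H$, we have $0\le\psi_j'(s)\le se^s$. Hence, for all $s$,

$$0\le\psi_j(s)-\psi_j(s\wedge H)\le s^2e^s/H.$$

By Hölder's inequality, $E(\rho s^2e^s)\le C_{r_0}\|\Delta\|_2^2$. For a large enough $H=H(r_0)$, it follows that $E\{\rho\psi_j(s\wedge H)\}\ge c_0\|\Delta\|_2^2$.

The functions $a_j(s\wedge H)$ and $e^{s\wedge H}-1$ are Lipschitz and vanish at zero. Moreover, $s=\theta^T\bar W$ with $\|\theta\|_1\le C_{r_0}\|\Delta\|_1\le p$, and $q\le C_{r_0}\min(1,\|\Delta\|_1)$. Lemma S.1 and (S.1) give

$$|(\mathbb P_n-E)\{\rho\psi_j(s\wedge H)\}|\le C_{r_0}\omega(\|\Delta\|_1+\omega)$$

uniformly. Since $D_j\ge\mathbb P_n\{\rho\psi_j(s\wedge H)\}$, the lemma follows. ∎

Given $r_0$, choose $A\ge1$ so that $C_{r_0}\omega$ and the right side of (S.1) are at most $\lambda/4$. Then, for all $\beta$,

$$F_n(\beta)-m^T\beta\le Q(\beta)\le F_n(\beta)-m^T\beta+2\lambda\|\beta\|_1.\tag{S.2}$$

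Put $G(\beta)=Q(\beta)-Q(\beta_0)$, so that

$$G=D_2+\Delta^T\nabla\mathcal L(\beta_0)+\lambda(\|\beta\|_1-\|\beta_0\|_1).$$

Sparsity gives $\|\beta\|_1-\|\beta_0\|_1\ge\|\Delta\|_1-2\sqrt k\|\Delta\|_2$. Hence, for $\|\beta\|_\Omega\le r_0$,

$$G\ge\frac{c_0}2\|\Delta\|_2^2+\frac\lambda2\|\Delta\|_1-Ck\lambda^2,\qquad D_1\ge c_0\|\Delta\|_2^2-\frac\lambda4\|\Delta\|_1-\lambda^2,\tag{S.3}$$

with $C$ independent of $r_0$.

By (S.2), $Q(\beta_0)\ge-C$. Thus (S.3) gives a constant $C_2\ge\|\beta_0\|_\Omega$, independent of $r_0$, such that

$$\|\beta\|_\Omega\le r_0\ \text{ and }\ Q(\beta)\le1\quad\text{imply}\quad\|\beta\|_\Omega\le C_2.\tag{S.4}$$

We now fix $r_0\ge C_2+1$, depending only on $M$, so large that

$$(c_1^2/4)e^{c_1r_0}-1>\sup_{\|v\|_\Omega=1}m^Tv.\tag{S.5}$$

This also fixes $A$.

### S.3. Proof of Lemma 2

For $v\in\mathcal V$, write $v^TW=T+Z$, where $T=v^TX$ and $Z\sim N(0,1)$ are independent. Define $z_v(t)=\bar\Phi^{-1}\{S_v(t)\}$. Then

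$$0\le z_v(t+a)-z_v(t)\le a\quad\text{for }a\ge0.\tag{S.6}$$

This is the Neyman–Pearson argument used by Cohen, Rosenfeld and Kolter (2019). Among functions $0\le\varphi\le1$ with $E\varphi(Z)=\bar\Phi(z)$, the quantity $E\varphi(Z-a)=E\{\varphi(Z)e^{-aZ-a^2/2}\}$ is smallest for the indicator of $[z,\infty)$. Apply this to $\varphi(w)=\Pr(T+w\ge t)$.

*Step 1: sparse approximation.* Let $s=\lceil R_1^2L^8\rceil$, $j=\lceil s\log p\rceil$ and $\delta=L^{-3}$. Then $1/N\le j/n\le CL^8/N$. Write $v=v'+w$, where $v'$ keeps the $s$ entries of $v$ that are largest in absolute value.

We have $\|w\|_\infty\le R_1/s$ and $\|w\|_1\le R_1$, so $\|w\|_2\le L^{-4}$. Therefore

$$\Pr(|w^TW|>\delta)\le2e^{-cL^2}\le1/N.$$

Also, $sw/R_1$ lies in the convex hull of the vectors $\sigma\in\{0,\pm1\}^p$ with $\|\sigma\|_0\le s$. Consider all sums $\sum_{i\in I}\pm\sigma^TW_i$ with $|I|=j$. There are at most $(2p+1)^s(2en/j)^j\le e^{CjL}$ of them, and each has sub-Gaussian norm at most $C\sqrt{js}$. With high probability, they are all at most $Cj\sqrt{sL}$. By convexity,

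$$\max_{|I|=j}\ j^{-1}\sum_{i\in I}|w^TW_i|\le CR_1\sqrt{L/s}<\delta$$

simultaneously for all $v\in\mathcal V$. Thus fewer than $j$ observations have $|w^TW_i|>\delta$.

*Step 2: sparse halfspaces.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)). If a class of sets has shatter coefficient $\mathbb S$ on $2n$ points, then with probability at least $1-2\alpha$, all its members $D$ satisfy

$$|\mathbb P_nD-\Pr D|\le2\{\max(\mathbb P_nD,\Pr D)\log(4\mathbb S/\alpha)/n\}^{1/2}.$$

For halfspaces with $s$-sparse normals, $\mathbb S\le p^s(2n+1)^{s+1}\le e^{Cj}$. Taking $\alpha=e^{-j}$ gives $|\mathbb P_nD-\Pr D|\le L^{-3}\Pr D+CL^{11}/N$. Combining this with Step 1,

$$(1-L^{-3})S_v(t+2\delta)-CL^{11}/N\le\widehat S_v(t)\le(1+L^{-3})S_v(t-2\delta)+CL^{11}/N.$$

*Step 3: removing the shift.* If $z_v(t)\le2\sqrt L$, then (S.6) and the bound $1+z_+$ on the normal hazard at $z$ give

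$$|S_v(t\pm2\delta)-S_v(t)|\le C\delta\sqrt L\,S_v(t)=CL^{-5/2}S_v(t).$$

If $z_v(t)>2\sqrt L$, then (S.6) gives $S_v(t-2\delta)\le1/N$. The lemma follows in both cases. ∎

### S.4. Proof of Lemma 3

Work on the event of Lemma 2. Then $S_v(r)\ge N^{-1+\epsilon}/2$. It follows that $r\le C\sqrt L$ by (C1), and that $z_v(r)\le\sqrt{2(1-\epsilon)L}$. Put $\ell=L^{1/4}$ and $b=r+\ell$. By (S.6),

$$S_v(b)\ge N^{-1+\epsilon/2}.\tag{S.7}$$

Let $\xi=v^TW=T+Z$ and $f(x)=(x-r)e^{rx-r^2/2}$, so that $v^T\nabla F_n(rv)=\mathbb P_nf(\xi)$. The function $f$ decreases up to $r-1/r$ and increases afterward. Since $r\ge1$, its variation satisfies

$$f^*(x):=\int_{-\infty}^x|f'(t)|\,dt\le(|x-r|+2)e^{rx-r^2/2}.$$

In particular, $f^*(b)\le2f(b)$. By Lemma 2,

$$\mathbb P_nf(\xi)\ge\mathbb P_nf(\xi\wedge b)=\int_{-\infty}^bf'(t)\widehat S_v(t)\,dt\ge Ef(\xi\wedge b)-L^{-2}Ef^*(\xi\wedge b)-\frac{L^{12}}Nf^*(b).$$

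By (S.7), the contribution of $\{\xi>b\}$, together with the last term, is at least $f(b)S_v(b)/2$.

For the contribution of $\{\xi\le b\}$, condition on $T$ and tilt $Z$ by $e^{rZ-r^2/2}$. Define the increasing function $\chi(y)=y-L^{-2}(|y|+2)$, and put

$$h(t)=E\{\chi(t+Z);\,t+Z\le\ell\},\qquad J(t)=e^{rt}h(t)+\tfrac12f(b)\Pr(t+Z>b).$$

We obtain $\mathbb P_nf(\xi)\ge EJ(T)$.

For $t\le1$, we have $E\{\chi(t+Z);\,t+Z>\ell\}\le E\{1+Z;\,1+Z>\ell\}\le L^{-2}$. Hence

$$h(t)\ge t-L^{-2}(|t|+4)\quad\text{for }t\le1.$$

Furthermore, $h(t)/\Pr(t+Z\le\ell)$ is nondecreasing in $t$, because the truncated normal family has a monotone likelihood ratio. Set $t_0=5L^{-2}$. These facts give the following bounds.

- If $t\le0$, then $J(t)\ge-2|t|e^{-r|t|}-4L^{-2}\ge-1$.
- If $0\le t\le t_0$, then $J(t)\ge-4L^{-2}e^{rt_0}\ge-1$.
- If $t\ge t_0$, then $J(t)\ge0$, because $h(t_0)\ge0$.

Finally, let $t\ge c_1$. Then $h(t)/\Pr(t+Z\le\ell)\ge c_1/2$, so

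$$J(t)\ge\frac{c_1}2E\exp[r\{(t+Z)\wedge b\}-r^2/2]\ge\frac{c_1}2e^{c_1r}\Pr(c_1+Z\le\ell)\ge\frac{c_1}4e^{c_1r}.$$

The second inequality uses the monotonicity of the expectation in $t$. Since $\Pr(T\ge c_1)\ge c_1$, the lemma follows. ∎

### S.5. Proof of Theorem 1

Let $\beta\in\mathcal C$ have $r=\|\beta\|_\Omega>1$. Then $v=\beta/r\in\mathcal V$, and $\beta$ is $\epsilon$-supported exactly when $\widehat S_v(r)\ge N^{-1+\epsilon}$. Part (a) follows from (4.2) and Lemma 2. Accurate points have bounded norm, so they are supported by part (a).

Conversely, let $\beta$ be stationary and supported. If $r>1$, taking $b=0$ in (3.2) gives

$$v^T\nabla F_n(\beta)\le m_n^Tv-\lambda\|v\|_1\le m^Tv.$$

Lemma 3 and (S.5) force $r<r_0$. Thus $\|\beta\|_\Omega\le r_0$ in every case.

Taking $b=\beta_0$ in (3.2) now gives $G+D_1\le0$. By (S.3),

$$c_0\|\Delta\|_2^2+\lambda\|\Delta\|_1/4\le Ck\lambda^2,$$

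so $\beta$ is accurate. ∎

### S.6. Proof of Proposition 1

**Lemma S.2.** *Assume (C1)–(C4). If $\zeta\sim N(0,\Omega)$, then $\max_{h\in\mathcal H}h^T\zeta\ge c\sqrt d$ with high probability.*

*Proof.* Pair the coordinates, and choose on each pair a unit vector orthogonal to $m$. Divide these $\lfloor p/2\rfloor$ orthonormal vectors into $s=\lfloor R_1^2/32\rfloor$ groups, each of size at least $cp^{1/M}$. Selecting one vector from each group and dividing their sum by $\sqrt s$ gives an element of $\mathcal H$.

By Sudakov's inequality, the expected largest inner product with $\zeta$ in each group is at least $c\sqrt{\log p}$. Thus $E\max_{\mathcal H}h^T\zeta\ge c\sqrt d$. The variance of this maximum is at most $M$ by the Gaussian Poincaré inequality, and Chebyshev's inequality completes the proof. ∎

To prove the proposition, first note that $\sqrt d/\log n\to\infty$. This is clear if $d>\sqrt n$. Otherwise $L\ge(\log n)/2$, and it follows from $R_1/L\to\infty$.

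Let $h$ maximize $h^TU_1$ over $\mathcal H$, and set $\beta=\beta_0+\delta h$. Then $\|\beta\|_1\le R_1$, and $\beta$ is independent of $X_1,W_2,\dots,W_n$. Lemma S.2 gives $\beta^TW_1\ge c\delta\sqrt d-O_p(1)$.

Choose a unit vector $a$, supported on the first two coordinates, that is orthogonal to $W_1-\Omega\beta$. We have

$$a^T\nabla^2\mathcal L(\beta)a=\frac1n\sum_ie^{\beta^TW_i-\|\beta\|_\Omega^2/2}\big[\{a^T(W_i-\Omega\beta)\}^2-a^T\Omega a\big].$$

The term $i=1$ is at most $-\exp\{c\delta\sqrt d-\log n-O_p(1)\}$. For $i\ge2$, bound the bracket by the sum of the first two squared coordinates of $W_i-\Omega\beta$. The resulting average has bounded expectation given $U_1$, so it is $O_p(1)$. Decreasing $c$ gives the result. ∎

### S.7. Proof of Lemma 4

By (C1), every nonrandom $g$ with $\|g\|_2\le C$ satisfies

$$\Pr(|g^TW|\ge L^{3/4})\le2e^{-cL^{3/2}}\le N^{-3}.\tag{S.8}$$

Put $r=xu$, $\mathcal B=\beta_0+rv+\mathcal H$ and $t^*=ryu+L^{3/4}$. All members of $\mathcal B$ satisfy the two norm statements of the lemma. By (S.8), for each $\beta\in\mathcal B$ and $a\ge0$,

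$$\Pr(\beta^TW\ge t^*-ra)\le S_v(yu-a)+N^{-3}.\tag{S.9}$$

Take $a=0$ and apply Hölder's inequality with a large fixed exponent. Since $\|\beta^TW\|_{\psi_2}\le C\sqrt L$,

$$\sup_{\beta\in\mathcal B}E(\beta^TW-t^*)_+^2\le CLN^{-1-\epsilon/2}=o(d/n).\tag{S.10}$$

*Step 1: removing all exceedances of $t^*$.* We use the convex form of Gordon's min-max theorem (Thrampoulidis, Oymak and Hassibi (2014, Theorem II.1 and display (21))). Let $\Gamma,g,g'$ have independent standard normal entries. Let $\psi(z,w)$ be continuous and convex-concave on a product of compact convex sets. Then

$$\Pr\Big[\min_z\max_w\{w^T\Gamma z+\psi(z,w)\}>t\Big]\le2\Pr\Big[\min_z\max_w\{\|z\|_2g^Tw+\|w\|_2g'^Tz+\psi(z,w)\}\ge t\Big].$$

Apply this conditionally on the $X_i$. Take $z=\Omega^{1/2}\beta$ with $\beta\in\mathcal B$, let $w$ range over the probability simplex, and set $\psi=\sum_iw_i\beta^TX_i$. The first min-max has the distribution of $\min_{\mathcal B}\max_i\beta^TW_i$. The second is

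$$\min_{\beta\in\mathcal B}\max_w\Big\{\sum_iw_i(\beta^TX_i+\|\beta\|_\Omega g_i)+\|w\|_2\,\zeta^T\beta\Big\},\qquad\zeta=\Omega^{1/2}g'.\tag{S.11}$$

We have $\zeta^T(\beta_0+rv)=O_p(\sqrt L)=o_p(\sqrt d)$. By Lemma S.2 and the symmetry of $\mathcal H$, we can therefore select $\beta\in\mathcal B$, depending only on $\zeta$, such that $\zeta^T\beta\le-c\sqrt d$ with high probability.

Given $\zeta$, the variables $V_i=\beta^TX_i+\|\beta\|_\Omega g_i$ are independent copies of $\beta^TW$. Hence (S.10) gives $\sum_i(V_i-t^*)_+^2=o_p(d)$. By the Cauchy–Schwarz inequality, (S.11) is at most

$$t^*+\max_w\|w\|_2\{o_p(\sqrt d)-c\sqrt d\},$$

which is less than $t^*$ with high probability. Thus, with high probability, some $\beta^*\in\mathcal B$ has $\max_i\beta^{*T}W_i\le t^*$.

*Step 2: evaluating the loss.* Since $S_v(yu)\le N^{-1-\epsilon}\le\bar\Phi(u)$, inequality (S.6) and Chernoff's bound give

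$$S_v(yu-a)\le\bar\Phi(u-a)\le e^{ua}/N\quad\text{for }a\ge0.$$

The direction of $\beta^*$ belongs to $\mathcal V$. Lemma 2 and (S.9) therefore yield $\mathbb P_n(\beta^{*T}W\ge t^*-ra)\le2L^{12}e^{ua}/N$. By Step 1,

$$F_n(\beta^*)=e^{t^*-\|\beta^*\|_\Omega^2/2}\int_0^\infty re^{-ra}\,\mathbb P_n(\beta^{*T}W\ge t^*-ra)\,da\le\frac{2xL^{12}}{(x-1)N}\,e^{t^*-\|\beta^*\|_\Omega^2/2}.$$

Finally, $t^*-\|\beta^*\|_\Omega^2/2=\{2xy-x^2+o(1)\}L$. ∎

### S.8. Proofs of Theorem 2 and Corollary 1

*Part (a).* By Definition 3 and Lemma 2, there is a fixed $\epsilon>0$ such that all points of $\mathcal C$ are $\epsilon$-supported. Apply Theorem 1(b).

*Part (b).* Fix $x'\in(\gamma,x)$. Note that $2\gamma x'-x'^2-1=\gamma^2-1-(x'-\gamma)^2$. Apply Lemma 4 at $x'$, with $y$ slightly larger than $\gamma$. Together with (S.2), this gives a fixed $\delta>0$ and a point $\beta^*\in\mathcal C$ with

$$\|\beta^*\|_\Omega=x'u+O(1),\qquad Q(\beta^*)\le N^{\gamma^2-1-\delta}+Cu.$$

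We find a smaller sphere $\{\|\beta\|_\Omega=r_1\}$ on whose feasible part $Q$ exceeds this value.

Suppose that $\gamma>1$, and take $r_1=\gamma u$. For any fixed $y<\gamma$, Lemma 2 gives $\widehat S_v(yu)\ge1/N$ for all $v\in\mathcal V$. Hence

$$Q(r_1v)\ge N^{-1}e^{r_1yu-r_1^2/2}-Cu=N^{2\gamma y-\gamma^2-1}-Cu.$$

For $y$ close to $\gamma$, the exponent exceeds $\max(0,\gamma^2-1-\delta)$, as required.

Suppose that $\gamma=1$, and take $r_1=u/2$. By (4.2) and Lemma 2, we may apply Lemma 3 with $\epsilon=1/2$ for all $1\le r\le r_1$. Integrating its bound over $[r_1-1,r_1]$ gives $Q(r_1v)\ge ce^{c_1u/2}-Cu>Q(\beta^*)$.

In either case, a minimizer of $Q$ over the compact set $\mathcal C\cap\{\|\beta\|_\Omega\ge r_1\}$ lies strictly outside the sphere. It is therefore a local minimizer over $\mathcal C$.

*Part (c).* If $x<1$, apply Theorem 1. Otherwise $\gamma^*>1$, and we fix $x_1\in(1/\gamma^*,1)$. The roots of $2\gamma_+t-t^2-1$ are $1/\gamma^*$ and $\gamma^*$. Hence there are $y<\gamma_+$ and $\delta>0$ such that $2yt-t^2-1\ge\delta$ on $[x_1,x]$.

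Suppose that a global minimizer $\beta$ has $\|\beta\|_\Omega=tu$ with $t\in[x_1,x]$. Since $Q(\beta)\le Q(0)=1$, inequality (S.2) gives

$$m^T\beta\ge-1,\qquad F_n(\beta)\le Cu.\tag{S.12}$$

Because $EX=0$, we have $m^T\beta_0=E\{(\mu-1)\beta_0^TX\}\ge E(\beta_0^TX)_+^2\ge c$. Put $\beta'=\beta+\beta_0/(m^T\beta_0)$. Then $m^T\beta'\ge0$, $\|\beta'\|_1\le CR_1$, and $r':=\|\beta'\|_\Omega=tu+O(1)$. Thus $\beta'/r'\in\mathcal V_+$.

By Definition 3 and (S.8), the halfspace $\{w:\beta^Tw\ge r'yu-L^{3/4}\}$ has probability at least $N^{-1+\epsilon}-N^{-3}$ under the law of $W$, for some fixed $\epsilon>0$. By Lemma 2, its empirical probability is at least $1/N$. Therefore

$$F_n(\beta)\ge N^{2yt-t^2-1-o(1)}\ge N^{\delta/2},$$

which contradicts (S.12). Hence $\|\beta\|_\Omega<x_1u$, and Theorem 1 shows that $\beta$ is accurate.

*Part (d).* Fix $x'\in(\gamma^*,x)$, and choose $y>\gamma_+$ with $2x'y-x'^2-1<0$. Apply Lemma 4 with a direction $v\in\mathcal V_+$ from Definition 3. The resulting point $\beta^*\in\mathcal C$ has $F_n(\beta^*)=o(1)$ and $m^T\beta^*\ge m^T\beta_0$. By (S.2) and $\lambda R_1\to0$,

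$$Q(\beta^*)\le-m^T\beta_0+o(1).$$

On the other hand, (S.1) and Jensen's inequality give $F_n(\beta_0)=E\mu+o(1)\ge1-o(1)$. By (S.2) and (S.3), every $\beta\in\mathbb R^p$ with $\|\beta\|_\Omega\le r_0$ has

$$Q(\beta)\ge1-m^T\beta_0-o(1).$$

Thus every global minimizer over $\mathcal C$, or over any larger set, has norm greater than $r_0\ge\|\beta_0\|_\Omega+1$. This proves the claim in Remark 1. A global minimizer over $\mathcal C$ is stationary and inaccurate, so its norm exceeds $u/2$ by Theorem 1 with $\epsilon=1/2$. ∎

*Corollary 1.* In case (a), one of the two vectors $v=\pm e_j/\sqrt{\Omega_{jj}}$ lies in $\mathcal V_+$. It satisfies $\|v\|_1\le R_1/L$ and $S_v(xu)\le\bar\Phi(xu-C)=N^{-x^2+o(1)}$. Together with (4.2), this gives $\gamma=\gamma_+=1$.

In case (b), $S_v(t)=\bar\Phi(t/\sqrt{1+\kappa})$ for every $v\in\mathcal V$, so $\gamma=\gamma_+=\sqrt{1+\kappa}$. ∎

### S.9. Proof of Theorem 3

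A covering of the unit sphere and a union bound give $\max_i\|W_i\|_2\le C\sqrt p$ with high probability. Work on this event and on that of Section S.2.

We show by induction that $\|\beta^t\|_\Omega\le C_2$ and $Q(\beta^t)\le1$. Both hold at $t=0$. Suppose that they hold for $\beta=\beta^t$. Then $F_n(\beta)\le C$ by (S.2), and hence $\|\nabla\mathcal L(\beta)\|_2\le C\sqrt p$. Comparing the minimizer in (5.1) with $b=\beta$ gives

$$\|\beta^{t+1}-\beta\|_2\le2\{\|\nabla\mathcal L(\beta)\|_2+\lambda\sqrt p\}/\eta\le p^{-1/2}.$$

Along this step, each exponent in $F_n$ changes by at most a constant. Thus $F_n\le C$ and $\nabla^2\mathcal L\preceq CpI\preceq\eta I$ on the segment. Consequently, for all $b\in\mathcal K$,

$$Q(\beta^{t+1})\le\mathcal L(\beta)+\nabla\mathcal L(\beta)^T(b-\beta)+\frac\eta2\|b-\beta\|_2^2+\lambda\|b\|_1.\tag{S.13}$$

Taking $b=\beta$ gives $Q(\beta^{t+1})\le1$. Since $\|\beta^{t+1}\|_\Omega\le C_2+1\le r_0$, implication (S.4) completes the induction.

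Now take $b=\beta-\theta\Delta$ in (S.13), with $\theta=2c_0/\eta\le1$. By convexity of the $l_1$ norm,

$$G(\beta^{t+1})\le G(\beta)-\theta\{G(\beta)+D_1(\beta)\}+\theta c_0\|\Delta\|_2^2.$$

By (S.3), $G/2+D_1\ge c_0\|\Delta\|_2^2-Ck\lambda^2$. Therefore

$$G(\beta^{t+1})\le(1-\theta/2)G(\beta^t)+C\theta k\lambda^2.$$

Iterating from $G(0)\le C$ gives $G(\beta^t)\le C(1-c_0/\eta)^t+Ck\lambda^2$. The first inequality in (S.3) completes the proof. ∎
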